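# Tight Single-pass Bounds for Instance-sensitive Multi-armed Bandits Exploration in Random-order Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification when $n$ arms arrive once, in random order, and only $m$ of them can be stored. Assadi and Wang [NeurIPS 2022] proved that instance-sensitive sample complexity is impossible with small memory under a random order alone, or under known gaps alone. Given a random order, the complexity of the instance, and the smallest gap $\Delta_{[2]}$, they attained it up to an additive term of order at least $\Delta_{[2]}^{-7}\log^2 n$. They asked whether this term can be dropped.

We answer the question and determine the optimal trade-off between samples, memory and confidence. For a constant error probability $\delta$, no additive term is needed: one stored arm suffices for the offline gap-entropy bound, even if $\Delta_{[2]}$ is unknown. For general $\delta$, with $L=\ln(1/\delta)$, the optimal additive term for one stored arm is $\Theta(\Delta_{[2]}^{-2}L^2\log L/\log\log L)$. It disappears with a memory of $O(L)$ arms. Conversely, $\Omega(L)$ arms are necessary even if the order is random *and* all gaps are known.

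The lower bounds follow from a *staircase lemma*, which adds up the costs of many groups of arms that each look optimal when they arrive.

## 1 Introduction

In pure exploration for stochastic multi-armed bandits (MABs), we pull arms with unknown reward distributions in order to find the one of highest mean. In the streaming model of [3], the arms are presented one at a time, and an arm that is not stored is gone. Write $\Delta_{[i]}$ for the difference between the largest and the $i$-th largest mean, $\delta$ for the error probability, and $L=\ln(1/\delta)$. If $\Delta_{[2]}$ is known, one stored arm and $O(nL/\Delta_{[2]}^2)$ pulls suffice [3].

Offline algorithms do much better when most arms are far from the best. Assadi and Wang [4] showed that a single pass with small memory cannot match them if only one of two favorable conditions holds: a random arrival order, or knowledge of all the gaps. They also gave a single-arm algorithm for random orders. It is told $\Delta_{[2]}$ and the complexity $\mathbf H_2^\delta$ defined below, and its number of pulls is

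$$O\Big(\mathbf H_2^\delta+\frac1{\Delta_{[2]}^7}\log^2\frac n\delta\cdot\log^2\Big(\frac1\delta\log\frac1{\Delta_{[2]}}\Big)\Big).\tag{1}$$

To our knowledge, (1) is the best previous bound under both conditions, and no memory lower bound was known there. Its additive term already exceeds $nL/\Delta_{[2]}^2$ when $\Delta_{[2]}\le n^{-1/5}$. We give matching upper and lower bounds for this setting.

### 1.1 Instance-sensitive Sample Complexity

Let $\mathbf H_1=\sum_{i\ge2}\Delta_{[i]}^{-2}$, and let $\nu_a$ be the fraction of this sum contributed by gaps in $(2^{-a-1},2^{-a}]$. The *gap entropy* [7] is $\mathrm{Ent}=\sum_a\nu_a\ln(1/\nu_a)$. Define

$$\mathbf H_*^\delta=\mathbf H_1(L+\mathrm{Ent}),\qquad \mathbf H_2^\delta=\sum_{i\ge2}\frac1{\Delta_{[i]}^2}\ln\Big(\frac1\delta\ln\frac e{\Delta_{[i]}}\Big).$$

Gibbs' inequality with weights proportional to $(a+1)^{-2}$ gives $\mathbf H_*^\delta=O(\mathbf H_2^\delta)$. We aim for the smaller quantity $\mathbf H_*^\delta$.

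Our algorithm receives numbers $H$ and $\Delta$ with the promise

$$\mathbf H_*^\delta\le HL,\qquad \Delta_{[2]}\ge\Delta.\tag{2}$$

The first inequality implies $\Delta_{[2]}\ge H^{-1/2}$. We therefore assume $k:=H\Delta^2\ge1$, and the choice $k=1$ means that no gap is given. The answer to the problem will be

$$\Phi=HL+\frac{HL^2}{\max(m,k)}\cdot g\Big(\frac{\min(k,L)}m\Big),\qquad g(y)=\frac{\ln(y+16)}{\ln\ln(y+16)}.$$

### 1.2 Our Contributions

We first extend the impossibility results of [4] to the case in which all their assumptions hold together.

> **Result 1 (Informal).** *Suppose the arms arrive in random order and $\delta\ge1/n$ is small.*
>
> $(i)$ *Under promise (2), any single-pass algorithm with a memory of $m$ arms needs $\Omega(\Phi)$ pulls.*
>
> $(ii)$ *Even if all the gaps are known, a memory of $o(L)$ arms forces $\omega(\mathbf H_2^\delta)$ pulls.*

We then match part $(i)$.

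> **Result 2 (Informal).** *Under promise (2) and in random order, a single-pass algorithm with a memory of $m$ arms finds the best arm with probability $1-\delta$ using $O(\Phi)$ pulls.*

Suppose $HL$ approximates $\mathbf H_*^\delta$ within a constant factor. The results then have three consequences.

- **Constant $\delta$.** One stored arm and $O(\mathbf H_*^\delta)$ pulls suffice, without knowing $\Delta_{[2]}$. This removes the additive term of (1) and one of its assumptions.
- **One stored arm, known $\Delta_{[2]}$.** The additive term becomes $O(\Delta_{[2]}^{-2}L^2g(L))$. The factor $L^2g(L)$ cannot be reduced.
- **No gap given.** The optimal complexity is $\Theta(HL(1+L/m))$. For $\delta=1/n$, a memory of $\Theta(\log n)$ arms is necessary and sufficient for the offline bound.

The upper bounds also hold with $\mathbf H_2^\delta$ in place of $\mathbf H_*^\delta$ when that is the quantity supplied, as in [4].

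Both parts of Result 1 come from one statement.

> **Result 3 (Staircase lemma, informal).** *Suppose several groups of at least $2m$ identical arms arrive in increasing order of mean with probability $\delta^{1/8}$, and each group could plausibly hide a best arm that leads by $\gamma$. Then the algorithm pays $\Omega(L/\gamma^2)$ pulls per arm, summed over all groups.*

### 1.3 Related Work

The offline bound $O(\mathbf H_2^\delta)$ is due to [11, 13]. Chen and Li [7] proposed $\mathbf H_*^\delta$ as the instance-wise complexity, and Chen, Li and Qiao [8] made progress toward it. Two recent preprints [6, 19] prove the conjecture for Gaussian arms.

For streams, [9, 12] find an $\varepsilon$-best arm with worst-case optimal sample complexity, the former in random order. The other instance-sensitive results we know of allow several passes in adversarial order. With no gap given, $O(\log(1/\Delta_{[2]}))$ passes suffice [12] and nearly that many are needed [5]. With $\Delta_{[2]}$ given, the answer is about $\log n$ passes [14].

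We borrow several ideas. Increasing groups of arms appear in the adversarial-order lower bound of [4, Theorem 4], and raising the mean of one arm is the classical argument of [16]. Learning a threshold on geometrically growing parts of a random sequence comes from secretary problems and online linear programming [2, 15]. Giving up on a short prefix and keeping the later records is used for shortlists in [1]. Dividing the error probability among accuracy levels according to their workload is from [7, 8].

## 2 Preliminaries

**Problem Definition**

**Problem 1 (Random-order pure exploration).** *There are $n\ge2$ arms with rewards in $[0,1]$, means $\mu_i$, and a unique largest mean $\mu^*$. They arrive in a uniformly random order. In round $t$, the algorithm may pull the $t$-th arm and the stored arms. At most $m\ge1$ of these remain stored when the round ends. After round $n$, it must output a stored arm, which should be the best one.*

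The algorithm knows $n$ and $\delta\le1/3$. It *solves* an instance with $T$ pulls if, with probability at least $1-\delta$, it outputs the best arm after at most $T$ pulls. The probability includes the arrival order. Cutting off the pulls at $T$ does not affect successful runs, so we may treat $T$ as a hard budget on every input.

As in [4], only arms count toward the memory, and statistics are free. All hidden constants are absolute.

## 3 The Staircase Lemma

Our hard instances have Bernoulli arms, so we identify an instance with its multiset of means.

---

**A staircase with margin $\gamma\in(0,1/4]$** consists of the following.

1. A multiset $I$ of $n$ means whose $r$ largest distinct values $y_1>\dots>y_r$ lie in $[1/4,1/2]$. The $z_c$ arms of mean $y_c$ form *step* $c$.
2. Integers $q_c$ with $2m\le q_c\le z_c$.
3. For each $c$, an $n$-armed instance $I_c$ whose unique best arm has mean $y_c+\gamma$. It contains at least $q_c-1$ arms of mean $y_c$ and all arms of $I$ with mean below $y_c$.

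---

In a random order of $I$, let $E_c$ be the event that $q_c$ arms of step $c$ arrive before any arm of steps $1,\dots,c-1$. Let $E=\bigcap_cE_c$. The multiset $I$ is only a reference for the analysis, and the algorithm need not solve it.

**Lemma 3.1 (Staircase Lemma).** *Suppose $L\ge12$, $\Pr_I(E)\ge e^{-L/8}$, and $q_c\binom{z_c}{q_c}\le e^{L/4}$ for all $c$. If an algorithm with a memory of $m$ arms solves every $I_c$ with $T$ pulls, then*

$$T\ge\frac L{96\gamma^2}\sum_{c=1}^rq_c.$$

On $E$, each step has its turn as the best group seen so far, and half of its first $q_c$ arms must be discarded during that turn. The stream up to then could have come from $I_c$, so none of these arms can be discarded cheaply. The proof is in Appendix C.

## 4 Streaming Lower Bounds in Random Order

Throughout this section, $\delta$ is below a sufficiently small absolute constant. The proofs are in Appendix B.

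### 4.1 A tight lower bound with known complexity

**Theorem 1.** *Let $n\ge1/\delta$, $H\ge68n$ and $1\le k\le n$. Any algorithm with a memory of $m$ arms that solves all instances satisfying (2) needs $\Omega(\Phi)$ pulls.*

The conditions on $H$ and $k$ are mild. We always have $H\ge n-1$, and for $k>n$ the worst-case bound $nL/\Delta^2$ is already below $HL$.

In the construction, lower steps are geometrically larger, so they tend to appear first. Seeing many top arms very early is unlikely, so $q_c$ must decay like $1/c$. Balancing the resulting harmonic sum against the growth rate of the steps produces $g$.

**Remark 4.1.** Take $m=1$, $k=L$, $n=\lceil1/\delta\rceil$ and $H=68n$. The staircase instances in the proof all have $\Delta_{[2]}^2=4L/H$ and $\mathbf H_2^\delta=\Theta(HL)$. They require

$$\Omega\big(\Delta_{[2]}^{-2}L^2g(L)\big)=\omega(\mathbf H_2^\delta)$$

pulls. Hence this additive term is necessary for an algorithm that knows $\Delta_{[2]}$ exactly and $\mathbf H_2^\delta$ up to a constant, which is the setting of [4, Section 5].

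### 4.2 A lower bound with all gaps known

**Theorem 2.** *Let $m\le L/2$, $n\ge2L$ and $0<\gamma\le1/(4n)$. Any algorithm with a memory of $m$ arms that solves all instances with the gaps $\Delta_{[i]}=\gamma\lceil(i-1)/(2m)\rceil$ needs*

$$\Omega\Big(\mathbf H_*^\delta\cdot\frac{L/m}{\ln(L/m)}\Big)\ \text{ pulls.}$$

For $\gamma=1/(4n)$ and $\delta\le1/\ln n$, these instances have $\mathbf H_2^\delta=\Theta(\mathbf H_*^\delta)$. This gives Result 1$(ii)$.

## 5 An Optimal Streaming Algorithm

**Theorem 3.** *For all $n,m,\delta,H$ and $\Delta$, there is a single-pass algorithm with a memory of $m$ arms that solves every instance satisfying (2) with $O(\Phi)$ pulls.*

The algorithm has two parts that run together. A *filter*, which stores no arm, tests each arrival against a threshold. A *selector* chooses among the arms that survive.

The algorithm of [4] may raise its threshold by only $\Theta(\Delta)$ at a time, and it pays for a warm-up after each raise. Our filter instead replays its recorded tests to compute what every higher threshold would have cost. It then jumps to the lowest affordable one. This is safe because, by (2), the threshold $\mu^*$ is affordable.

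### 5.1 The Algorithm

Let $J=\lfloor\log_2n\rfloor$. For $0\le j\le J$, *block* $j$ consists of the positions in $(n/2^{j+1},n/2^j]$. The blocks arrive in the order $J,J-1,\dots,0$. Set

$$B_j=H2^{-j},\qquad K_j=k2^{-j}+L+j,\qquad \ell_j=\min\{\ell\in\mathbb Z_{\ge0}:4^\ell\ge B_j/K_j\}.$$

A *schedule* is a positive sequence $(\sigma_\ell)_{\ell\ge0}$ with sum at most $1$ and consecutive ratios in $[1/2,2]$. Its *price* at level $\ell$ is

$$P_\ell(\sigma)=4^\ell\ln\frac1{\delta\sigma_\ell}.$$

Convex combinations of schedules are schedules. We use the schedules $\beta^a_\ell=2^{-|\ell-a|}/3$ and write $\sigma^{[j]}=(\sigma+\beta^{\ell_j})/2$. Let $C_0$ be a sufficiently large constant.

---

**Main Algorithm:** REPLAY-FILTER

Start with the threshold $x_J=0$ and the schedule $\pi^J=\beta^{\ell_J}$. For $j=J,\dots,0$:

1. For each arm of block $j$, go through the levels $\ell=0,\dots,\ell_j-1$. Take $\lceil P_\ell(\pi^j)\rceil$ fresh pulls, with average $\hat\mu_\ell$, and discard the arm if $\hat\mu_\ell\le x_j-2^{1-\ell}$. An arm that is not discarded is a *survivor*.
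2. Let $N_{j,\ell}(x)$ count the arms of the block with $\hat\mu_{\ell'}>x-2^{1-\ell'}$ for all $\ell'<\ell$. Define
$$\mathrm{Cost}_j(x,\sigma)=\sum_{\ell=0}^{\ell_j}N_{j,\ell}(x)P_\ell(\sigma).$$
3. If $j\ge1$, let $x_{j-1}$ be the least $x\ge x_j$ such that $\mathrm{Cost}_j(x,\sigma)\le C_0LB_j$ for some schedule $\sigma$. Set $\pi^{j-1}=\sigma^{[j-1]}$ for such a $\sigma$.

---

For $x\ge x_j$, the recorded averages determine $N_{j,\ell}(x)$, so steps 2 and 3 need no pulls.

Let $j_1=\min(J,\lceil2L\rceil)$, and call the blocks $j\le j_1$ the *tail*. Survivors outside the tail are discarded. Each survivor in the tail goes to the selector in the round of its arrival.

**If $k\ge L^2$**, the selector is GAME-OF-COINS [3] (Proposition A.5) on $Ck$ arms, for a large constant $C$. We pad its input with simulated arms of reward $0$.

**If $k<L^2$**, we replace $m$ by $\min(m,\lfloor L\rfloor)$, which changes $\Phi$ by at most a constant factor. Set $K=\max(k,L)$. Let $w_j$ be the largest integer power of two with $w_j^2\le K2^{j/2}/H$, and let

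$$\kappa_j=126\Big(K2^{-j/4}+\frac L{j+1}\Big).$$

For $\eta>0$, the *quota* $Q_j(\eta)$ is the least of the following values that apply:

$$1+H\eta^2\ \text{ (always)},\qquad 1\ \text{ (if }\eta\le\Delta),\qquad \kappa_j\ \text{ (if }\eta\le4w_j).$$

It will bound the number of arms with gap below $\eta$ that have arrived by the end of block $j$.

To *measure* an arm at width $w$, we take $\lceil2L/w^2\rceil$ fresh pulls and assign it the closed interval of length $w$ centered at their average. If $w\ge1$, we assign $[0,w]$ without pulling. Each measured arm keeps its latest interval, even after it is discarded. To *refine* an arm is to measure it at half its current width.

---

**Selection Subroutine** (for $k<L^2$)

Maintain a number $x$, initially $0$, and a set of *held* arms.

1. At the start of block $j$, measure at width $w_j$ every held arm whose interval is wider.
2. When a survivor arrives in block $j$, hold it and measure it at width $w_j$. While $m+1$ arms are held, refine a held arm with the widest interval.
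3. Once all arrivals are processed, refine in the same way until one held arm remains. Output it.

**After every measurement**, with $j$ the current block, raise $x$ to the least value at least $\max(x,x_j)$ such that

- no interval has its left end above $x$, and
- for every $\eta>0$, at most $Q_j(\eta)$ intervals have their left end above $x-\eta$.

Then discard each held arm whose right end is below $x$.

---

At most $m$ arms are held at the end of each round. The analysis is in Appendix D.

## 6 Discussion and Conclusion

With a random order and a known complexity, a single pass costs only a constant factor at constant confidence. At high confidence, the same holds on all instances exactly when the memory is $\Omega(\log(1/\delta))$.

Some cases remain open. Theorem 1 assumes $\delta\ge1/n$. When all gaps are known, Theorems 2 and 3 differ by a factor of $\log(L/m)$. Our lower bounds concern budgets that hold with probability $1-\delta$, and the expected number of pulls may behave differently. Finally, our algorithm records more statistics than that of [4], and we have not tried to reduce them.

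## A Technical Preliminaries

**Proposition A.1** ([10]). *The average of $s$ pulls of an arm differs from its mean by at least $\varepsilon$ with probability at most $2e^{-2s\varepsilon^2}$.*

**Proposition A.2** ([10, 17]). *Let $X$ be a sum of variables in $[0,M]$ that are independent or sampled uniformly without replacement. Then $\Pr(X>2\mathbb EX+Mu)\le e^{-u}$ for $u>0$. If $M=1$, then also*

$$\Pr(X<\mathbb EX/2)\le e^{-\mathbb EX/8},\qquad \Pr(X\ge q)\le(e\,\mathbb EX/q)^q\quad(q>0).$$

**Proposition A.3.** *Consider two fixed streams that differ only in one Bernoulli arm, whose mean is $y$ in the first and $p=y+\gamma\in[1/4,3/4]$ in the second. Let $F$ be an event of the algorithm's run on which this arm is pulled at most $s$ times. Then $\Pr_2(F)\ge\Pr_1(F)^2e^{-6\gamma^2s}$.*

*Proof.* The event depends on this arm only through its first $\lfloor s\rfloor$ rewards. Their likelihood ratio $R$ satisfies

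$$\mathbb E_2R^2=\Big(1+\frac{\gamma^2}{p(1-p)}\Big)^{\lfloor s\rfloor}\le e^{6\gamma^2s}.$$

Apply Cauchy–Schwarz to $\Pr_1(F)=\mathbb E_2[R\mathbf 1_F]$. $\square$

The next fact is a form of the independence of records [18].

**Proposition A.4.** *Order the union of disjoint sets $G_1,\dots,G_r$ uniformly at random. Let $z_c=|G_c|$ and $N_c=z_1+\dots+z_{c-1}$. Let $X_c$ count the elements of $G_c$ that precede all of $G_1\cup\dots\cup G_{c-1}$. The $X_c$ are independent, and for $a\le z_c$,*

$$\Pr(X_c\ge a)=\prod_{i=0}^{a-1}\frac{z_c-i}{z_c-i+N_c}\le\Big(\frac{z_c}{z_c+N_c}\Big)^a.$$

*Proof.* The variable $X_c$ depends only on the places that $G_c$ occupies within $G_1\cup\dots\cup G_c$. These places are uniform and independent of the relative order of $G_1\cup\dots\cup G_{c-1}$, which determines $X_1,\dots,X_{c-1}$. $\square$

**Proposition A.5** ([3]; see also [4, Proposition A.4]). *Given $N$ arms in any order and a lower bound $\Delta$ on their smallest gap, GAME-OF-COINS finds the best arm with probability $1-\delta$. It uses one pass, one stored arm and $O(NL/\Delta^2)$ pulls.*

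## B Missing Proofs of Section 4 (Lower Bounds)

### B.1 Proof of Theorem 1

Let the algorithm have a hard budget $T$.

**The first term.** Give one arm mean $1/2+\sqrt{n/H}$ and the others mean $1/2$. This instance satisfies (2).

Now run the algorithm on $n$ arms of mean $1/2$. In every run, at least $n/2$ positions are pulled at most $4T/n$ times and are not output. Apply Proposition A.3 to each position and average using Jensen's inequality. This gives $\delta\ge e^{-24T/H}/4$, so $T=\Omega(HL)$.

**The second term.** Put

$$A=\frac{\min(k,L)}m,\qquad\lambda=\ln(A+16),\qquad b=\lceil\lambda\rceil+2,\qquad D=\frac L{16\ln b}.$$

If $D<2m$, then $L/m<32\ln(\ln(L/m+16)+3)$. Hence $L/m=O(1)$ and $\Phi=O(HL)$, and we are done. Otherwise we use the following staircase.

---

**A hard staircase for known complexity**

1. Let $Q=\max(2m,\lfloor\min(k,D)\rfloor)$, $r=\lfloor D/(2m)\rfloor$ and $\gamma^2=4\max(2m,k)/H$.
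2. Let $y_c=\frac12-\frac c{4r}$, $z_c=Qb^c$ and $q_c=\min(Q,\lfloor D/c\rfloor)$. All other arms of $I$ have mean $0$.
3. To obtain $I_c$, keep $q_c$ arms of step $c$ and raise one of them by $\gamma$. Set the means of all other arms of steps $1,\dots,c$ to $0$.

---

Note that $2m\le q_c\le Q\le D$ and $\Delta\le\gamma\le1/4$.

*The promise holds.* The steps contain $Z\le2Qb^r\le2Le^{L/32}$ arms, so $16r^2Z\le e^L\le n$ for large $L$. In $I_c$, the lower steps have gap at least $1/(4r)$, and the zero arms have gap at least $1/4$. Thus

$$\mathbf H_1\le Q/\gamma^2+16r^2Z+16n\le H/4+17n\le H/2.$$

There are at most $r+1$ distinct gaps, so $\mathrm{Ent}\le\ln(r+1)\le L$. Since $\Delta_{[2]}=\gamma$, each $I_c$ satisfies (2).

*The sum $S=\sum_cq_c$.* Let $f(t)=\min(Q,D/t)$ and

$$\Lambda=\int_0^{D/(2m)}f(t)\,dt=D\Big(1+\ln\frac Q{2m}\Big).$$

The sum $\sum_{c\le r}f(c)$ is at most $\Lambda$ and at least $\max(Q,\Lambda-Q)\ge\Lambda/2$. Since $f(c)/2\le q_c\le f(c)$, we have $\Lambda/4\le S\le\Lambda$. Moreover,

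$$\max\Big(1,\frac A{64\ln b}\Big)\le\frac Q{2m}\le\max(1,A).$$

It follows that $S\le D(b-1)$ and $S=\Omega(D\lambda)=\Omega(Lg(A))$.

*The hypotheses of Lemma 3.1 hold.* We have $z_c-Q\ge(b-1)(z_1+\dots+z_{c-1})$. By Proposition A.4,

$$\Pr\nolimits_I(E)\ge e^{-S/(b-1)}\ge e^{-D}\ge e^{-L/8}.$$

Using $q\le e^q$ and $\binom zq\le(ez/q)^q$, we also get

$$\ln\Big(q_c\binom{z_c}{q_c}\Big)\le2q_c+q_c\ln\frac Q{q_c}+cq_c\ln b\le3D+D\ln b\le\frac L4.$$

The lemma gives $T=\Omega(LS/\gamma^2)=\Omega\big(HL^2g(A)/\max(m,k)\big)$. $\square$

### B.2 Proof of Theorem 2

Let $r$ be the largest positive integer with $3mr\ln r\le L/8$. Then $r=\Theta\big((L/m)/\ln(L/m)\big)$ and $2mr\le L\le n-1$. Write $u_i=1/2-\gamma\lceil i/(2m)\rceil$.

---

**A hard staircase for known gaps**

1. Let $I$ consist of $u_1,\dots,u_{n-1}$ and one more copy of $u_1$. Thus $y_c=1/2-c\gamma$, $z_1=2m+1$, and $z_c=2m$ for $2\le c\le r$. Set $q_c=2m$.
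2. Let $I_c$ consist of $y_c+\gamma$ and the values $u_{2m(c-1)+i}$ for $1\le i\le n-1$.

---

All means lie in $[1/4,1/2]$. Each $I_c$ has exactly the prescribed gaps and contains all arms of $I$ below $y_c$.

The sequence of step labels of the $2mr+1$ step arms is uniform over at most $r^{3mr}$ possibilities. The one that is sorted by increasing mean implies $E$. Hence $\Pr_I(E)\ge r^{-3mr}\ge e^{-L/8}$. Also $q_c\binom{z_c}{q_c}\le L(L+1)\le e^{L/4}$ for large $L$. Lemma 3.1 gives $T=\Omega(mrL/\gamma^2)$.

Finally, $\mathbf H_1=\Theta(m/\gamma^2)$. The $t$-th dyadic group of gaps, counted from the smallest, contributes an $O(2^{-t})$ fraction of it. So $\mathrm{Ent}=O(1)$ and $T=\Omega(r\,\mathbf H_*^\delta)$. $\square$

## C Proof of the Staircase Lemma

Give the algorithm a hard budget $T$ and run it on $I$. Let $S=\sum_cq_c$ and $s=4T/S$. Let $\tau_c$ be the round in which the $q_c$-th arm of step $c$ arrives. For $a\le q_c$, let $F_{c,a}$ be the event that

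- $E_c$ holds, and
- at the end of round $\tau_c$, the $a$-th arm of step $c$ to arrive is not stored and has been pulled at most $s$ times.

The $S$ pairs $(c,a)$ refer to distinct arms. At most $rm\le S/2$ of these are stored at their respective times, and at most $S/4$ are pulled more than $s$ times. So on $E$, at least $S/4$ of the events $F_{c,a}$ occur. Fix a pair for which $F=F_{c,a}$ has

$$\Pr\nolimits_I(F)\ge\Pr\nolimits_I(E)/4\ge e^{-L/8}/4.$$

Let $v$ range over the sequences of means that can fill rounds $1,\dots,\tau_c$ when $E_c$ holds. No entry of $v$ exceeds $y_c$. Obtain $v'$ from $v$ by raising the $a$-th occurrence of $y_c$ to $y_c+\gamma$. Each $v'$ ends at its $q_c$-th entry that is at least $y_c$. Therefore the events "the stream starts with $v'$" are disjoint for different $v$.

Write $(z)_t$ for the falling factorial. A random order starts with a given sequence of length $t$ with probability $\prod_y(M_y)_{t_y}/(n)_t$. Here $M_y$ and $t_y$ are the multiplicities of $y$ in the instance and in the sequence. Values below $y_c$ are at least as frequent in $I_c$ as in $I$, so

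$$\frac{\Pr_{I_c}(v')}{\Pr_I(v)}\ge\frac{(q_c-1)!}{(z_c)_{q_c}}=\frac1{q_c\binom{z_c}{q_c}}\ge e^{-L/4}.$$

Given $v$, the event $F$ concerns only the first $|v|$ rounds and one fixed position. On the prefix $v'$, the same event means that the best arm has been lost. Proposition A.3 and Cauchy–Schwarz give

$$e^{-L}\ge e^{-L/4-6\gamma^2s}\sum_v\Pr\nolimits_I(v)\Pr\nolimits_I(F\mid v)^2\ge e^{-L/4-6\gamma^2s}\Pr\nolimits_I(F)^2\ge\frac{e^{-L/2-24\gamma^2T/S}}{16}.$$

Hence $24\gamma^2T/S\ge L/2-\ln16\ge L/4$. $\square$

## D Analysis of the Algorithm

### D.1 A High-level Overview of the Analysis

For the filter, we show that the threshold $\mu^*$ is affordable in every block. We also show that a threshold affordable in one block costs only a constant factor more in the next. The budgets $LB_j$ sum to $O(HL)$.

The selector refines an arm only if it is nearly the best arm seen so far, and the quotas limit how many arms of similar mean are refined. Counting the refinements then reduces to counting records in a random permutation.

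It suffices to prove Theorem 3 for large $L$ with failure probability $O(L^3\delta)$. Indeed, we can then run the algorithm with $\delta^C$ for a large constant $C$. This preserves (2) with the same $H$ and changes $\Phi$ by a constant factor.

### D.2 The Formal Analysis

#### The filter

Block $j$ has $n_j=\lceil\lfloor n/2^j\rfloor/2\rceil$ arms. The definitions and $H\ge n-1$ give

$$n2^{-j-2}\le n_j\le n2^{-j}\le2B_j,\qquad n_{j-1}\le3n_j,\qquad \ell_j\le\ell_{j-1}\le\ell_j+1,\tag{3}$$

$$(L+j)4^{\ell_j}\le4B_j\quad\text{whenever }\ell_j\ge1.\tag{4}$$

For the last part of (3), note that $K_{j-1}/K_j\in[1/2,2]$. Every schedule satisfies

$$2\le\frac{P_{\ell+1}(\sigma)}{P_\ell(\sigma)}\le8,\qquad P_\ell(\sigma^{[j]})\le2P_\ell(\sigma),\qquad P_{\ell_j}(\sigma^{[j]})\le2L4^{\ell_j}.\tag{5}$$

Step 3 of the filter is well defined. The $N_{j,\ell}$ are right-continuous step functions, and for large $x$ we have $\mathrm{Cost}_j(x,\beta^0)=n_jP_0(\beta^0)\le4LB_j$.

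For the analysis, draw all $\ell_j$ estimates of each arm, including those the filter never requests. This defines $\mathrm{Cost}_j$ for every $x$. A level-$\ell$ estimate is *accurate* if its error is below $2^{-\ell}$. By Proposition A.1, this fails with probability at most $\delta\pi^j_\ell$. An arm is *accurate* if all its estimates are. Given the order and the earlier blocks, the arms of a block are accurate independently, each with probability at least $1-\delta$.

Define $h_j(\mu;x,\sigma)=P_a(\sigma)$, where $a$ is the largest level in $\{0,\dots,\ell_j\}$ with $\mu\ge x-2^{-a}$. If there is none, take $a=0$. This function is nondecreasing in $\mu$. Let

$$\psi_j(x,\sigma)=\sum_{i\in\text{block }j}h_j(\mu_i;x,\sigma).$$

An accurate arm is counted in $N_{j,a}(x)$ for its own level $a$. Hence, for all $x$ and $\sigma$,

$$\sum_{\text{accurate }i\in\text{block }j}h_j(\mu_i;x,\sigma)\le\mathrm{Cost}_j(x,\sigma).\tag{6}$$

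**Lemma D.1 (Filter).** *With probability $1-O(\delta)$, the following hold.*

1. *Every $x_j$ is at most $\mu^*$, and the best arm survives.*
2. *The filter makes $O(HL)$ pulls.*
3. *Each block $j$ has $O(K_j)$ survivors and $O(K_j)$ arms of mean at least $x_j$.*

We prove three claims first.

**Claim D.2.** *Condition on the order and on the estimates before block $j$. Fix $x$ and a schedule $\sigma$ with $P_{\ell_j}(\sigma)\le2L4^{\ell_j}$. With probability $1-\delta e^{-j}$,*

$$\mathrm{Cost}_j(x,\sigma)=O\big(\psi_j(x,\sigma)+LB_j\big),$$

*with a constant independent of $C_0$.*

*Proof.* If $\ell_j=0$, then $\mathrm{Cost}_j=\psi_j$. Otherwise, the arms make independent contributions, each at most $4L4^{\ell_j}$ by (5).

Consider an arm with $h_j=P_a(\sigma)$. If $a<\ell_j$, its mean is below $x-2^{-a-1}$. An accurate estimate at any level $\ell\ge a+3$ is then below $x-2^{1-\ell}$. So the arm is counted at level $a+3+t$ with probability at most $\delta^t\le16^{-t}$. By (5), its expected contribution is $O(P_a(\sigma))$, and this is also true if $a=\ell_j$. Apply Proposition A.2 with $u=L+j$, and then (4). $\square$

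**Claim D.3.** *If $C_0$ is large enough, then with probability $1-O(\delta)$, every $x_j$ is at most $\mu^*$.*

*Proof.* Let $\sigma=\sum_a\nu_a\beta^a$. A suboptimal arm with gap $d\in(2^{-a-1},2^{-a}]$ has

$$h_j(\mu^*-d;\mu^*,\sigma^{[j]})\le2P_a(\sigma)\le2d^{-2}\big(L+\ln(3/\nu_a)\big).$$

These bounds sum to $2\mathbf H_1(L+\ln3+\mathrm{Ent})\le4HL$. Every arm, including the best, has $h_j\le M:=2L4^{\ell_j}$.

If $\ell_j=0$, then $\psi_j(\mu^*,\sigma^{[j]})\le2Ln_j=O(LB_j)$. Otherwise, Proposition A.2 and (4) show that, with probability $1-\delta e^{-j}$,

$$\psi_j(\mu^*,\sigma^{[j]})\le2^{1-j}(4HL+M)+M(L+j)=O(LB_j).$$

By Claim D.2 and a union bound, $\mathrm{Cost}_j(\mu^*,\sigma^{[j]})=O(LB_j)$ for all $j$. The constant does not depend on $C_0$, so we choose $C_0$ above it. Then $\mu^*$ is a candidate in step 3 whenever $x_j\le\mu^*$. The claim follows by induction from $x_J=0$. $\square$

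Rank the arms by mean, breaking ties in a fixed way.

**Claim D.4.** *Fix $j\ge1$. Among the top $a$ arms, let $U_a$ count those in block $j-1$, and let $V_a$ count the accurate ones in block $j$. With probability $1-O(\delta e^{-j})$, we have $U_a=O(V_a+L+j)$ for all $a$ simultaneously.*

*Proof.* Let $\theta=n_j/n$, $u=L+j$ and $a_0=\lceil32u/\theta\rceil$. Put $U_a=U_n$ for $a>n$. By (3), $\mathbb EU_a\le3a\theta$. So $U_{a_0}=O(u)$ except with probability $e^{-u}$, which handles $a\le a_0$.

For $a=2^ta_0\le n$, apply Proposition A.2 three times. Except with probability $3e^{-a\theta/32}\le3e^{-2^tu}$, the following hold:

- $U_{2a}\le13a\theta$;
- block $j$ contains at least $a\theta/2$ of the top $a$ arms;
- at least a quarter of those are accurate.

Then $U_{a'}\le104V_{a'}$ for $a\le a'\le\min(2a,n)$. Sum the failure probabilities over $t\ge0$. $\square$

*Proof of Lemma D.1.* We first show that $\psi_j(x_j,\pi^j)=O(LB_j)$ for every $j$. For $j=J$, this follows from $n_J=1$ and (3)–(5). Now let $j\ge1$ and consider block $j-1$.

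If $\ell_j=0$, then $\ell_{j-1}\le1$, and $\psi_{j-1}(x_{j-1},\pi^{j-1})\le8Ln_{j-1}=O(LB_{j-1})$.

Otherwise, let $h(\mu)=h_j(\mu;x_{j-1},\pi^{j-1})$. This function is nondecreasing and at most $8L4^{\ell_j}$. Raising the top level from $\ell_j$ to $\ell_{j-1}$ multiplies it by at most $8$. Summation by parts over the ranks, Claim D.4 and (6) give

$$\psi_{j-1}(x_{j-1},\pi^{j-1})\le8\sum_{i\in\text{block }j-1}h(\mu_i)=O\Big(\mathrm{Cost}_j(x_{j-1},\pi^{j-1})+(L+j)L4^{\ell_j}\Big).$$

Claim D.4 holds for all ranks at once, so it does not matter that $h$ is random. By step 3 and (5), the cost on the right is at most $2C_0LB_j$. By (4), the whole expression is $O(LB_j)$.

Claim D.2 now gives $\mathrm{Cost}_j(x_j,\pi^j)=O(LB_j)$ for all $j$. The pulls in block $j$ number at most twice this cost, which proves part 2.

Each survivor contributes at least $L4^{\ell_j}\ge LB_j/K_j$ to this cost. Each arm of mean at least $x_j$ contributes at least as much to $\psi_j(x_j,\pi^j)$. This proves part 3.

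An accurate arm of mean at least $x_j$ survives, so Claim D.3 gives part 1. The failure probabilities sum to $O(\delta)$. $\square$

#### The selector

The best arm is outside the tail with probability at most $2^{-2L}\le\delta$. By Lemma D.1, the tail has $\sum_{j\le j_1}O(K_j)=O(k+L^2)$ survivors. They do not depend on the selector's pulls.

If $k\ge L^2$, Proposition A.5 finds the best of them with $O(kL/\Delta^2)=O(HL)$ pulls, which proves Theorem 3 in this case. From now on, $k<L^2$.

**Claim D.5.** *With probability $1-O(L^3\delta)$, the conclusions of Lemma D.1 hold, the best arm is in the tail, and the following are true.*

*(a) Each arm that the filter discards in a tail block $j$ has mean below $x_j$.*

*(b) Every interval of width at least $\Delta/4$ contains the mean of its arm.*

*(c) For all $j\le j_1$ and $\eta>0$, blocks $J,\dots,j$ contain at most $Q_j(\eta)$ arms of mean above $\mu^*-\eta$.*

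*(d) For each $j<j_1$, block $j+1$ contains an arm of rank at most $\lceil8L2^j\rceil$.*

*Proof.* (a) The arms of block $j$ with mean at least $x_j$ are determined by the order and the earlier blocks. Whenever there are $O(K_j)$ of them, all are accurate except with probability $O(K_j\delta)$. These probabilities sum to $O(L^2\delta)$.

(b) There are $O(L^2)$ tail survivors and $O(L)$ powers of two between $\Delta/4$ and $w_{j_1}$. An arm is measured at most once per width, and each measurement fails with probability at most $2\delta$.

(c) The bounds $1+H\eta^2$ and $1$ follow from (2). The expected number of arms in these blocks with gap below $4w_j$ is at most $17K2^{-j/2}$. Since $126\ge17e^2$, Proposition A.2 shows that this number reaches $\kappa_j$ with probability at most

$$(2^{-j/4}/e)^{\kappa_j}\le e^{-(j+1)\kappa_j/6}\le\delta.$$

(d) By (3), block $j+1$ misses all these arms with probability at most $\exp(-8L2^j\cdot2^{-j-3})=\delta$. $\square$

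We work on this event. The arguments below show that an arm is refined only from a width of at least $\Delta/2$. Also $w_j\ge\Delta/2$. By induction over the run, (b) therefore applies to every interval used.

**Lemma D.6 (Correctness).** *The selector outputs the best arm. Apart from the refinements in step 2, it makes $O(HL)$ pulls.*

*Proof.* By (b), (c) and $x_j\le\mu^*$, the value $\mu^*$ satisfies all the constraints of each update. Hence $x\le\mu^*$ throughout, and the best arm is never discarded.

After an update, every held interval contains $x$. So when step 3 refines an arm from width $w$, all held means are within $2w$ of $\mu^*$. Thus a suboptimal arm is refined only from widths at least half its gap, and the best arm only from widths at least $\Delta_{[2]}/2$. Step 3 therefore ends after $O(L\mathbf H_1)=O(HL)$ pulls.

In a tail block $j$, step 1 and the initial measurements involve $m+O(K_j)=O(K)$ arms. They cost $O(KL/w_j^2)=O(HL2^{-j/2})$ pulls, which sums to $O(HL)$. $\square$

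It remains to count the refinements in step 2. For a width $w$, divide the line into *cells* $[tw,(t+1)w)$ with $t\in\mathbb Z$, and place each arm in the cell of its mean.

**Claim D.7.** *Suppose step 2 refines arm $i$ from width $w$ during block $j$. Then:*

*(i) $4Hw^2\ge\max(m,k)$ and $\kappa_j>m$.*

*(ii) Every tail arm that has arrived has mean at most $\mu_i+2w$.*

*(iii) At most $\min(\kappa_j,1+16Hw^2)$ arms in the cell of $i$, including $i$, have been refined from width $w$ so far.*

*Proof.* We have $w\le w_j$. All $m+1$ held intervals contain $x$ and have width at most $w$. Their left ends exceed $x-2w$, so $Q_j(2w)\ge m+1$. The three parts of the quota give $4Hw^2\ge m$, $2w>\Delta$ and $\kappa_j>m$. This proves (i).

Held arms have mean at most $x+w$. Discarded tail arms have mean below $x$, by (a) and (b). Since $\mu_i\ge x-w$, this proves (ii).

An arm counted in (iii) has mean above $\mu_i-w$ and width at most $w$. Its left end thus exceeds $x-4w$, and there are at most $Q_j(4w)$ such arms. $\square$

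**Lemma D.8 (Number of refinements).** *Fix a width $w$ with $4Hw^2\ge\max(m,k)$. Except with additional probability $3\delta$, the number of arms that step 2 refines from width $w$ is*

$$O\Big(K+L\cdot g\big(\min(Hw^2,L)/m\big)\Big).$$

*Proof.* Only $O(K)$ arms can be refined during block $j_1$, so we count refinements in later blocks. We treat each of the three residue classes of cell indices modulo $3$ separately. Fix one class.

Condition on the set of arms in the tail, whose order remains uniform. List the cells of the class that contain tail arms, from highest to lowest. Let $G_c$ be the set of tail arms in the $c$-th cell, and define $z_c,N_c,X_c$ as in Proposition A.4. Let $R_c$ be the number of refinements we are counting in this cell. Put

$$j(c)=\min\{j\ge0:N_c\le8L2^j\},\qquad\bar\kappa_j=\min(\kappa_j,1+16Hw^2)\cdot\mathbf 1[\kappa_j>m].$$

The sequence $\bar\kappa_j$ is nonincreasing. We claim that

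$$R_c\le\min(X_c,\bar\kappa_{j(c)}),\qquad\text{and }R_c=0\text{ unless }j(c)<j_1.\tag{7}$$

Suppose the last refinement in the cell is of arm $i$, during block $j<j_1$. The $N_c$ arms of the higher listed cells have means above $\mu_i+2w$. By Claim D.7(ii), none of them has arrived, so $R_c\le X_c$. For the same reason, they all outrank the arm of block $j+1$ given by (d). Hence $N_c\le8L2^j$ and $j(c)\le j$. Parts (i) and (iii) of Claim D.7 give $R_c\le\bar\kappa_j\le\bar\kappa_{j(c)}$, which proves (7).

Let $\lambda=\ln(\min(Hw^2,L)/m+16)$. Splitting according to which summand of $\kappa_j$ is larger gives

$$\sum_{j\ge0}\bar\kappa_j\le O(K)+\sum_{1\le t<252L/m}\min\Big(\frac{252L}t,\,1+16Hw^2\Big)=O(K+L\lambda).\tag{8}$$

Set $s=\lceil\frac12\log_2\lambda\rceil\ge1$ and $\rho=2^s\le2\sqrt\lambda$. There are three kinds of cells with $j(c)<j_1$.

*Cells with $j(c)=0$.* All but the last contain at most $8L$ arms in total. The last contributes at most $\kappa_0$. The total is $O(K)$.

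*Cells with $j(c)\ge1$ and $z_c>\rho N_c$.* Here $N_c>4L2^{j(c)}$. Every later cell $c'$ has $N_{c'}>2^sN_c$, and so $j(c')\ge j(c)+s$. By monotonicity and (8), these cells contribute at most

$$\bar\kappa_0+\frac1s\sum_j\bar\kappa_j=O(K+L\lambda/s).$$

*Cells with $j(c)\ge1$ and $r_c:=z_c/N_c\le\rho$.* The cells with $j(c)=j$ have $N_c\in(4L2^j,8L2^j]$. All but the last of them contain at most $4L2^j$ arms in total, so their ratios sum to at most $1$. Summing over $j<j_1$ gives $\sum_cr_c\le j_1(1+\rho)=O(L\rho)$ for the cells of this kind.

By Proposition A.4, the $X_c$ are independent, and $X_c$ is dominated by a geometric variable of mean $r_c$. Therefore

$$\mathbb E\Big(1+\frac1{2\rho}\Big)^{X_c}\le\frac1{1-r_c/(2\rho)}\le e^{r_c/\rho}.$$

This calculation conditions only on the set of tail arms. By Markov's inequality, with probability $1-\delta$,

$$\sum_cX_c\le4\rho\Big(L+\sum_c\frac{r_c}\rho\Big)=O(L\rho).$$

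Both $\lambda/s$ and $\rho$ are $O(\lambda/\ln\lambda)$. Adding the three kinds of cells and the three residue classes proves the lemma. $\square$

*Proof of Theorem 3.* Apply Lemma D.8 to each of the $O(L)$ possible widths. The total failure probability remains $O(L^3\delta)$.

Let $A=\min(k,L)/m$. Number the widths allowed by Claim D.7(i) in increasing order, starting from $t=0$. The $t$-th satisfies

$$4^{t-1}\max(m,k)\le Hw^2\le4^t\max(m,k).$$

For this width, $g(\min(Hw^2,L)/m)\le g(4^t\max(1,A))=O(g(A)+t)$. Each refinement from it costs $O(L/w^2)$ pulls. Since $K\le k+L$, the refinements in step 2 cost

$$\sum_{t\ge0}O\Big(\frac{HL}{4^t\max(m,k)}\big(K+L(g(A)+t)\big)\Big)=O\Big(HL+\frac{HL^2g(A)}{\max(m,k)}\Big)=O(\Phi).$$

Lemmas D.1 and D.6 bound all remaining pulls by $O(HL)$ and show that the output is the best arm. $\square$
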